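# Lagrangian Ranking and its Application to 0/1 Problems with Gaussian Costs and Side Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X\subseteq\{0,1\}^n$ be an arbitrary set given by a linear optimization oracle. We add an objective and $d<n$ side constraints whose coefficients are independent standard Gaussians. We prove that listing solutions in order of Lagrangian value finds and certifies the exact optimum, with high probability, in $\exp(\tilde O(\sqrt{dn}))$ oracle calls, whatever the budgets. For matroids the bound is $\exp(\tilde O(d))$. Up to logarithmic factors, the general exponent is the best possible for this method. If the coefficients have positive mean instead, any oracle algorithm needs $2^{\Omega(n)}$ calls for some $X$, even when $d=1$.

# 1 Introduction

Agarwala and Fernández-Baca [AgFe93] give fast algorithms for the Lagrangian duals of problems of the form

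$$\max\{c^Tx : Ax\le b,\ x\in X\}, \tag{1}$$

where $A$ has $d$ rows and linear functions are easy to optimize over $X$. Their motivation is the experimental finding that Lagrangian bounds are very good and hence useful in exact methods. We ask how much work remains between the bound and the exact optimum. A classical way to finish, used for example in [HaZa80], is *Lagrangian ranking*: list the points of $X$ in order of Lagrangian value until no unlisted point can beat the best feasible one found. We determine the cost of this method, up to logarithmic factors in the exponent, when $X\subseteq\{0,1\}^n$ is a worst-case set and the entries of $c$ and $A$ are independent standard Gaussians.

Section 2 proves a theorem of the alternative. Let $k=d+1\le n$, suppose that adjacent vertices of $\operatorname{conv}X$ differ in at most $\ell$ coordinates, and put $L=\min\{n,k\ell\}$. With high probability, whenever a Gaussian system of $k$ inequalities has no solution in $X$, some nonnegative combination of them has only $\exp(\tilde O(\sqrt{kL}))$ solutions in $X$. Here $\tilde O$ hides powers of $\log n$. Section 3 derives an exact algorithm with this running time. It also shows that $\sqrt{kL}$ is the right exponent for ranking, and that the assumption of mean zero cannot simply be dropped. Section 4 treats matroidal knapsack and constrained subgraph problems.

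Earlier average-case algorithms rely on special structure in $X$. The case $X=\{0,1\}^n$ is studied in [DyFr89, DDM21, BDHT23], the last of these for Gaussian data. Beier and Vöcking [BeVo06] handle problems that have pseudopolynomial algorithms. Where these results apply they give polynomial bounds for fixed $d$, which is better than ours. However, no pseudopolynomial algorithm exists for general matroids [DKS24], and (1) can be strongly NP-hard for $d=1$ [JoNi83]. For arbitrary $X$ and fixed $d$, the expected *number* of Pareto-optimal solutions is polynomial [RoTe09, MoOD12], but those results do not show how to find the solutions with an optimization oracle. We know of no earlier subexponential bound that holds for every $X$.

Our upper bounds are not polynomial, and our lower bound for centered data concerns ranking only. We leave open whether some other oracle algorithm is polynomial for fixed $d$.

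# 2 A Theorem of the Alternative

Throughout, $X\subseteq\{0,1\}^n$ is nonempty and is fixed before any random data are drawn. We say that $X$ has *edge length at most* $\ell$, where $\ell\ge1$, if adjacent vertices of $\operatorname{conv}X$ differ in at most $\ell$ coordinates. One may always take $\ell=n$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm and $\|\cdot\|$ for the operator norm. Vector inequalities, strict or not, are meant in every coordinate. A vector or matrix is *standard Gaussian* if its entries are independent $N(0,1)$ variables.

Put $k=d+1$, $L=\min\{n,k\ell\}$ and $\Lambda=\{0,1,\dots,n^6\}^k-\{0\}$. For a $k\times n$ matrix $G$ and $\lambda,t\in\mathbf R^k$, let

$$N(\lambda,t)=\#\{x\in X:\lambda^TGx\ge\lambda^Tt\}.$$

**Theorem 1** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $2\le k\le n$, let $X$ have edge length at most $\ell$, and let $G$ be a standard Gaussian $k\times n$ matrix. With probability at least $1-n^{-2}$, every $t\in[-4n,4n]^k$ satisfies at least one of the following:*

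*(a) $Gx>t$ for some $x\in X$;*

*(b) $N(\lambda,t)\le\exp\big(C\sqrt{kL}\,\log^{7/2}n\big)$ for some $\lambda\in\Lambda$.*

The order in which a multiplier $\lambda$ ranks $X$ depends only on $G^T\lambda$. The part of $G$ orthogonal to $\lambda$ is independent of that order. We show that this part spreads the top-ranked points densely over a large ball. For a suitable $\lambda$, one of them then satisfies (a) unless (b) holds.

## 2.1 Preliminaries

The *width* of a finite set $Y\subseteq\mathbf R^n$ is $W(Y)=\mathbf E\max_{y\in Y}\xi^Ty$, where $\xi$ is standard Gaussian. It is invariant under translation. We use the following standard facts (see [Ver18]).

(F1) If $f$ is $R$-Lipschitz, then $\Pr[f(\xi)>\mathbf Ef(\xi)+R\sqrt{2\beta}]\le e^{-\beta}$. In particular, a centered Gaussian vector in $\mathbf R^d$ with covariance at most $R^2I$ has norm at most $R(\sqrt d+\sqrt{2\beta})$ with probability at least $1-e^{-\beta}$.

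(F2) A standard Gaussian $k\times n$ matrix has $\mathbf E\|G\|\le\sqrt k+\sqrt n$. If $k\le n$, then $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.

(F3) (Sudakov.) A set of $M$ points with pairwise distances at least $r$ has width at least $c_0r\sqrt{\ln M}$, where $c_0>0$ is absolute.

(F4) A set $Y\subseteq\{0,1\}^n$ with at least $n^s$ points has $W(Y)\ge s/3$, for integers $n\ge 2$ and $s\ge1$.

For (F4), the Sauer–Shelah lemma gives $s$ coordinates on which $Y$ takes every pattern. Choose a point of $Y$, depending only on those coordinates of $\xi$, that has ones there exactly where $\xi_i>0$. Its expected value is $s/\sqrt{2\pi}$.

For $w\in\mathbf R^n$ and $K\le|X|$, let $w_{(K)}$ be the $K$th largest value of $w^Tx$ on $X$. The first lemma adapts the winner-gap arguments of [BeVo06, RoTe09] to an arbitrary rank.

**Lemma 1** *Let $w$ be standard Gaussian, let $K\le|X|$ and $j$ be positive integers, and let $\eta>0$. With probability at least $1-(2n\eta)^j$, fewer than $2^jnK$ points of $X$ satisfy $w^Tx\ge w_{(K)}-\eta$.*

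**Proof:** In a family of $M$ distinct 0/1 vectors, at least $M-1$ differ from the coordinatewise majority vector. Hence some coordinate splits the family into two parts of size at least $(M-1)/n$. This is at least $K$ when $M\ge2nK$.

Suppose that at least $2^jnK$ points satisfy the inequality. Split them in this way $j$ times, always continuing in the larger part. This gives distinct coordinates $i_1,\dots,i_j$ and values $a_1,\dots,a_j$. For $a\in\{0,1\}$ let

$$X_{r,a}=\{x\in X:x_{i_1}=a_1,\dots,x_{i_{r-1}}=a_{r-1},\ x_{i_r}=a\}.$$

The $K$th largest value of $w^Tx$ on each $X_{r,a}$ lies in $[w_{(K)}-\eta,\,w_{(K)}]$. So the difference $\Delta_r$ between these values for $a=1$ and $a=0$ satisfies $|\Delta_r|\le\eta$.

Now fix the coordinates and values in advance, with every $X_{r,a}$ of size at least $K$. There are at most $(2n)^j$ choices. Each $\Delta_r$ equals $w_{i_r}$ plus a function of the entries of $w$ outside $\{i_1,\dots,i_r\}$. The Gaussian density is less than $1/2$. Integrating over $w_{i_1},w_{i_2},\dots,w_{i_j}$, in that order, shows that all $j$ inequalities hold with probability at most $\eta^j$. □

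The second lemma is the only place where the edge length is used. Its proof is modeled on swap rounding [CVZ10].

**Lemma 2** *Let $X$ have edge length at most $\ell$. Let $z$ maximize $w^Tx$ on $X$, and let $x\in X$ have $|x-z|_1=D\ge1$. Then there is a set $Y\subseteq X$ with at least $\frac12e^{D/(16\ell)}$ points such that any two of them differ in more than $D/4$ coordinates, and every $y\in Y$ has $w^Ty\ge w^Tx$ and $|y-z|_1\le D$.*

**Proof:** Start with $(y,y')=(z,x)$ and repeat the following while $y\ne y'$. Let $F$ be the face of $\operatorname{conv}X$ obtained by fixing the coordinates on which $y$ and $y'$ agree. Write $y'-y$ as a nonnegative combination of the edge vectors of $F$ that leave $y$. Write $y-y'$ as a nonnegative combination of those that leave $y'$. Pick one vector from the two lists, with probability proportional to its coefficient, and move the corresponding point along that edge.

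The sum $y+y'$ is a martingale. Each step removes between $1$ and $\ell$ disagreements and creates none. Thus the process ends, after exactly $D$ coordinate changes, at a point $y^*\in X$ with $|y^*-z|_1\le D$ and $\mathbf Ey^*=(x+z)/2$. The variable $w^T(z-y^*)$ is nonnegative and has mean $w^T(z-x)/2$. By Markov's inequality,

$$\Pr[w^Ty^*\ge w^Tx]\ge1/2. \tag{2}$$

Fix $p\in\{0,1\}^n$. Distance to $p$ in the $\ell_1$-norm is affine on the cube, so $S=|y-p|_1+|y'-p|_1$ is a martingale. It starts at a value of at least $D$. Its increments $\delta_i$ satisfy $|\delta_i|\le\ell$ and $\sum_i\delta_i^2\le\ell D$. Put $\theta=1/(4\ell)$. Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, the partial products of $\exp(-\theta\delta_i-\theta^2\delta_i^2)$ form a supermartingale. If $|y^*-p|_1\le D/4$, then $S$ has dropped by at least $D/2$. Therefore

$$\Pr[\,|y^*-p|_1\le D/4\,]\le e^{-\theta D/2+\theta^2\ell D}=e^{-D/(16\ell)}. \tag{3}$$

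Among the possible outcomes with $w^Ty^*\ge w^Tx$, take a maximal set $Y$ with pairwise Hamming distances above $D/4$. The balls of radius $D/4$ around $Y$ cover all these outcomes, so (2) and (3) give the bound on $|Y|$. □

## 2.2 Hitting a Target

In this subsection $H$ is a standard Gaussian $d\times n$ matrix, $\beta,R>0$, and

$$\Gamma=\sqrt d+2\sqrt{2\beta}.$$

The Dvoretzky–Milman theorem (see [Ver18]) says that the convex hull of $HY$ is roughly a ball of radius $W(Y)$. We need points of $HY$ itself throughout that ball.

**Lemma 3** *Let $Y\subseteq\mathbf R^n$ be a finite set of vectors of norm at most $R$, with $W(Y)>0$. Let $\tau\in\mathbf R^d$ have $|\tau|\le W(Y)$. With probability at least $1-3e^{-\beta}$, some $y\in Y$ has $|Hy-\tau|\le\Gamma R$.*

**Proof:** Put $\theta=\tau/W(Y)$, take an independent standard Gaussian $\xi\in\mathbf R^n$, and let

$$v=H^T\theta+\sqrt{1-|\theta|^2}\,\xi,\qquad H'=H-\theta v^T.$$

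Then $v$ is standard Gaussian. The matrix $H'$ is uncorrelated with $v$, hence independent of it, and has independent columns with covariance $I-\theta\theta^T$. Let $y$ maximize $v^Ty$ on $Y$. We have

$$Hy-\tau=\theta\,(v^Ty-W(Y))+H'y.$$

By (F1), the first term has norm at most $R\sqrt{2\beta}$ except with probability $2e^{-\beta}$. Given $v$, the second has norm at most $R(\sqrt d+\sqrt{2\beta})$ except with probability $e^{-\beta}$. □

To reduce the error, we expose $H$ in layers of decreasing variance and apply Lemma 3 to each layer. The result plays the role that bounds on random subset sums play in [DyFr89, BDHT23], but it needs no product structure.

**Lemma 4** *Let $M$ and $J$ be positive integers. Let $Y\subseteq\mathbf R^n$ be a finite set of at least $(2\cdot9^dM)^J$ vectors of norm at most $R$, such that every $M$ of them form a set of width at least $4\Gamma R$. Let $|\tau|\le2\Gamma R$. With probability at least $1-7Je^{-\beta}$, some $y\in Y$ has $|Hy-\tau|\le5\Gamma R\,2^{-J}$.*

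**Proof:** Put $\rho=\Gamma R$ and $\sigma_j=\sqrt3\cdot2^{-j}$. Since $\sum_{j=1}^J\sigma_j^2=1-4^{-J}$, we may write

$$H=\sum_{j=1}^J\sigma_jH_j+2^{-J}H_{J+1}$$

with independent standard Gaussian matrices $H_j$. Let $r_j(y)=\tau-\sum_{i\le j}\sigma_iH_iy$ and $N_j=(2\cdot9^dM)^{J-j}$. We construct sets $Y_j\subseteq Y$, depending only on $H_1,\dots,H_j$, such that

$$|Y_j|\ge N_j\quad\text{and}\quad|r_j(y)|\le2\rho\sigma_j\ \text{ for all }y\in Y_j. \tag{4}$$

Start with $Y_0=Y$, and suppose that $Y_j$ has been constructed for some $j<J$. The ball of radius $2\rho\sigma_j=4\rho\sigma_{j+1}$ in $\mathbf R^d$ can be covered by $9^d$ balls of radius $\rho\sigma_{j+1}$ with centers inside it. One of these, with center $\tau_j$, contains $r_j(y)$ for at least $2MN_{j+1}$ points of $Y_j$. Form $2N_{j+1}$ disjoint groups of $M$ such points.

Apply Lemma 3 to each group, with the matrix $H_{j+1}$ and the target $\tau_j/\sigma_{j+1}$, whose norm is at most $4\rho$. Except with probability $3e^{-\beta}$, the group contains a point with $|\sigma_{j+1}H_{j+1}y-\tau_j|\le\rho\sigma_{j+1}$. That point has $|r_{j+1}(y)|\le2\rho\sigma_{j+1}$. By Markov's inequality, at least half of the groups succeed except with probability $6e^{-\beta}$. One point from each successful group gives $Y_{j+1}$.

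Finally, choose $y\in Y_J$. By (F1), $|H_{J+1}y|\le\rho$ except with probability $e^{-\beta}$. Then (4) gives $|Hy-\tau|\le(2\sqrt3+1)\rho\,2^{-J}$. □

## 2.3 Proof of Theorem 1

Assume that $n$ is large, and put

$$\eta=n^{-2},\qquad\gamma=n^{-3},\qquad\beta=20k\ln n,\qquad J=\lceil5\log_2n\rceil.$$

With $\Gamma=O(\sqrt{k\log n})$ as in Section 2.2, define

$$M_1=\big\lceil e^{(8\Gamma/c_0)^2}\big\rceil,\qquad D_0=16\ell\,\ln\big(2(2\cdot9^dM_1)^J\big),$$

$$s=\big\lceil12\Gamma\sqrt{\min\{n,D_0\}}\,\big\rceil,\qquad K=(2\cdot9^dn^s)^J,\qquad K^*=2^{18k}nK.$$

We have $D_0=O(k\ell\log^2n)$ and $k\le L$. Hence $\ln K^*=O(\sqrt{kL}\log^{7/2}n)$. Note also that $K\ge2^{18k}n$. If $|X|<K$, then (b) is trivial, so assume that $|X|\ge K$.

For a unit vector $u\in\mathbf R^k$, let the columns of $Q$ be an orthonormal basis of $u^\perp$. Then $w=G^Tu$ and $H=Q^TG$ are independent and standard Gaussian. Put

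$$T=\{x\in X:w^Tx\ge w_{(K)}\},\qquad T_0=\{x\in X:w^Tx\ge w_{(1)}-\eta\}.$$

**Lemma 5** *For each fixed $u$, the following hold with probability at least $1-4n^{-9k}$.*

*(P1) Fewer than $K^*$ points of $X$ have $w^Tx\ge w_{(K)}-\eta$.*

*(P2) For every $\bar x\in\operatorname{conv}T_0$ and every $q\in\mathbf R^d$ with $|q|\le1$, some $x\in T$ has $|H(x-\bar x)-q|\le\gamma/2$.*

**Proof:** Apply Lemma 1 with $j=18k$, at ranks $K$ and $1$. Each application fails with probability at most $(2/n)^{18k}\le n^{-9k}$. This gives (P1) and $|T_0|<2^{18k}n\le K$, so that $T_0\subseteq T$. Condition on such a $w$. Let $z$ be a maximizer of $w^Tx$, and put $R=\max_{x\in T}|x-z|$. Thus $1\le R\le\sqrt n$.

We claim that $T-z$ has a subset that satisfies the hypotheses of Lemma 4.

**Case I:** $R^2\le D_0$. Use all of $T-z$, with $M=n^s$. It has at least $K$ points. By (F4), any $M$ of them have width at least $s/3\ge4\Gamma R$.

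**Case II:** $R^2>D_0$. Apply Lemma 2 to a point of $T$ at Hamming distance $R^2$ from $z$. It gives at least $(2\cdot9^dM_1)^J$ points of $T$ with pairwise Euclidean distances above $R/2$. By (F3), any $M_1$ of them have width at least $4\Gamma R$.

In both cases the subset depends only on $w$. The ball of radius $2\Gamma R$ in $\mathbf R^d$ has a $(\gamma/4)$-net with at most $(1+16\Gamma R/\gamma)^d\le n^{5k}$ points. Also, $5\Gamma R\,2^{-J}\le\gamma/4$. Apply Lemma 4 to each point of the net. Except with probability $7Jn^{5k}e^{-\beta}\le n^{-9k}$, every point of the ball is within $\gamma/2$ of $H(T-z)$.

By (F1), every $x\in T_0$ has $|H(x-z)|\le\Gamma R$, except with probability $2^{18k}ne^{-\beta}\le n^{-9k}$. In that case $H(\bar x-z)+q$ lies in the ball, which proves (P2). □

Since $|\Lambda|\le n^{7k}$, the following holds with probability at least $1-4n^{-2k}-e^{-n/2}\ge1-n^{-2}$: we have $\|G\|\le3\sqrt n$, and (P1) and (P2) hold for $u=\lambda/|\lambda|$, for every $\lambda\in\Lambda$. The rest of the proof is deterministic. Fix $t\in[-4n,4n]^k$.

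**Choosing the multiplier.** Let $g(v)=\max_{x\in X}v^T(Gx-t)$. Let $u^*$ minimize $g$ over the nonnegative vectors of Euclidean norm one, and put $\delta=g(u^*)$. Take $\lambda=\lfloor n^6u^*\rfloor\in\Lambda$ and $u=\lambda/|\lambda|$, and define $w,Q,H,T,T_0$ from this $u$.

We have $|u-u^*|\le2\sqrt k/n^6$, and $|Gx-t|\le7n^{3/2}$ for all $x\in[0,1]^n$. With $\kappa=14n^{-4}$, it follows that

$$|(u-u^*)^T(Gx-t)|\le\kappa\ \text{ for all }x\in[0,1]^n,\qquad|\delta|\,|u-u^*|\le\kappa. \tag{5}$$

If $N(\lambda,t)<K^*$, then (b) holds. Suppose not. By (P1),

$$w^Tx-u^Tt>\eta\quad\text{for all }x\in T. \tag{6}$$

In particular, $\delta\ge\eta-\kappa>0$ by (5). We shall prove (a).

**A fractional solution.** Every $v\ge0$ satisfies $g(v)\ge\delta|v|\ge\delta\,v^Tu^*$. By linear programming duality, there is a point $\bar x\in\operatorname{conv}X$ with

$$G\bar x\ge t+\delta u^*. \tag{7}$$

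Multiplying (7) by $u^*$ shows that $\bar x$ attains the maximum in $g(u^*)$. Hence $\bar x$ is a convex combination of points of $X$ that attain it. By (5), each of these has $w^Tx\ge w_{(1)}-2\kappa$. Therefore $\bar x\in\operatorname{conv}T_0$.

**An integral solution.** Let $\mathbf 1$ be the all-ones vector. Apply (P2) with $q=\gamma Q^T\mathbf 1$ to obtain $x\in T$. Splitting $G(x-\bar x)-\gamma\mathbf 1$ into its components in $u^\perp$ and along $u$ gives

$$G(x-\bar x)=\gamma\mathbf 1+e-\mu u,\qquad|e|\le\gamma/2,\qquad\mu=w^T(\bar x-x)+\gamma u^T\mathbf 1.$$

By (5) and (6), $\mu\le\delta+\kappa-\eta+\gamma\sqrt k\le\delta$. Since $u\ge0$, inequality (7) yields

$$Gx-t\ \ge\ \delta(u^*-u)+\gamma\mathbf 1+e\ \ge\ (\gamma/2-\kappa)\mathbf 1\ >\ 0.$$

This proves (a), and with it Theorem 1. □

# 3 Closing the Duality Gap

We return to problem (1). An *optimization oracle* for $X$ takes a real vector $w$ and returns a maximizer of $w^Tx$ on $X$. We count oracle calls and arithmetic operations on real numbers.

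## 3.1 The Ranking Algorithm

Adding large weights lets the oracle optimize with some coordinates fixed. Lawler's procedure [Law72] can therefore list $X$ in nonincreasing order of any linear function, with $O(n)$ oracle calls per point. Let $a_1,\dots,a_d$ be the rows of $A$, and let $G$ have rows $c,-a_1,\dots,-a_d$.

**Algorithm** RANK

**Input:** An optimization oracle for $X$, and $c$, $A$, $b$.

**Output:** An optimal solution of (1), or INFEASIBLE.

**Step 1.** If $b_i<-|a_i|_1$ for some $i$, return INFEASIBLE. Otherwise replace each $b_i$ by $\min\{b_i,|a_i|_1\}$, and set $\nu=-|c|_1-1$.

**Step 2.** For each $\lambda\in\Lambda$, generate the next point $x_\lambda$ of $X$ in nonincreasing order of $\lambda^TGx$. Whenever a feasible point of value above $\nu$ appears, record it and raise $\nu$ to its value.

**Step 3.** Put $t=(\nu,-b)$. If $\lambda^TGx_\lambda<\lambda^Tt$ for some $\lambda$, or if $X$ is exhausted, return the last recorded point, or INFEASIBLE if there is none. Otherwise go to Step 2.

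**Theorem 2** RANK *is correct on every input. Suppose that $n$ is sufficiently large, $1\le d<n$, $X$ has edge length at most $\ell$, and the entries of $c$ and $A$ are independent standard Gaussians. Then, with probability at least $1-1/n$,* RANK *uses at most*

$$\exp\Big(O\big(\sqrt{d\cdot\min\{n,d\ell\}}\ \log^{7/2}n\big)\Big)$$

*oracle calls and operations, simultaneously for all $b\in\mathbf R^d$.*

**Proof:** Step 1 does not change the feasible set. A feasible point of value at least $\nu$ has $Gx\ge t$, and hence $\lambda^TGx\ge\lambda^Tt$. When the algorithm stops, every such point has been generated. This proves correctness.

Now assume that $\|G\|\le3\sqrt n$ and that the conclusion of Theorem 1 holds. Let $\nu^*$ be the optimal value, or the initial value of $\nu$ if (1) is infeasible. Each row of $G$ has $\ell_1$-norm at most $3n$, so $t^*=(\nu^*,-b)$ lies in $[-4n,4n]^k$. No $x\in X$ has $Gx>t^*$. Hence alternative (b) holds for $t^*$ and some $\lambda\in\Lambda$.

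An optimal solution, if there is one, is among the first $N(\lambda,t^*)$ points listed for this $\lambda$. After that many rounds we have $t=t^*$, and the algorithm stops by the next round. The factor $|\Lambda|\le n^{7k}$ and the bookkeeping are absorbed in the bound. □

The same bound applies to computing all Pareto-optimal points of $X$ under $k$ standard Gaussian objectives, with probability at least $1-1/n$. If $p$ is Pareto-optimal, then (a) fails for $t=Gp$. So $p$ appears within the stated number of rounds, and it suffices to discard the dominated points from the lists.

## 3.2 The Limits of Ranking

No choice of multipliers can improve the exponent in Theorem 1 by more than logarithmic factors.

**Theorem 3** *There are absolute constants $c_1,p_0>0$ with the following property. For all $2\le k\le n$ and $\ell\ge1$ there are a set $X\subseteq\{0,1\}^n$ of edge length at most $\ell$ and a point $x^\circ\in\operatorname{conv}X$ such that, for standard Gaussian $G$ and $t=Gx^\circ$:*

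*(i) with probability at least $p_0$, no $x\in X$ has $Gx\ge t$;*

*(ii) $N(\lambda,t)\ge2^{c_1\sqrt{kL}-1}$ for every $\lambda\in\mathbf R^k$.*

**Proof:** Put

$$h=\max\{1,\lfloor k/100\rfloor\},\quad q=\lfloor\min\{\ell,n/(2h)\}\rfloor,\quad S=\sqrt{khq},\quad m=\lfloor S/2000\rfloor.$$

Since $h\ge k/200$, we have $S\ge\sqrt{kL}/20$ and $k\le15S$. Also, $hq+m\le n$. Choose $h$ disjoint blocks of $q$ coordinates, and $m$ further *free* coordinates. Let $X$ consist of the 0/1 vectors that are constant on each block, arbitrary on the free coordinates, and zero elsewhere.

An edge of $\operatorname{conv}X$ flips one block or one free coordinate, so the edge length is at most $\ell$. The set $X$ is symmetric about its center $x^\circ$. Hence $N(\lambda,t)\ge|X|/2\ge2^m$ for every $\lambda$, which proves (ii).

For (i), write $g^-$ for the negative part of a vector $g$. For each of the $2^h$ settings of the blocks, their contribution to $G(x-x^\circ)$ is $\frac12\sqrt{hq}\,g$, where $g$ is standard Gaussian in $\mathbf R^k$. The function $|g^-|$ is $1$-Lipschitz and has mean at least $\sqrt{k/(2\pi)}$. By (F1), $\Pr[\,|g^-|<\sqrt k/5\,]\le e^{-k/51}$.

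If $k\ge100$, a union bound shows that $|g^-|\ge\sqrt k/5$ for all $2^h$ settings, with probability at least $1/2$. If $2\le k<100$, there are just two settings, which give $g$ and $-g$. The same event then has positive probability for each of these finitely many $k$.

Independently, by (F2) and Markov's inequality, the free columns of $G$ have operator norm at most $2(\sqrt m+\sqrt k)$ with probability at least $1/2$. They then contribute a vector of norm at most $m+\sqrt{km}<S/10$. The blocks contribute a vector whose negative part has norm at least $S/10$. Thus $G(x-x^\circ)$ has a negative coordinate for every $x\in X$. □

Write this $t$ as $(t_0,-b)$, and run RANK with budgets $b$. In event (i), we have $\nu<t_0$ throughout. So at least $2^{c_1\sqrt{kL}-1}$ rounds are needed, whichever nonnegative multipliers are used.

## 3.3 A Remark on the Distribution

For general $X$, the assumption of mean zero cannot simply be removed. The next theorem covers, for example, $N(1,1)$ and the uniform distribution on $[0,1]$. As in the lower bound of [DKS24], one solution is hidden from the oracle.

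**Theorem 4** *Let $d=1$, and let the entries of $c$ and $A$ be drawn independently from a fixed distribution with positive mean and finite variance. There is an $\varepsilon>0$ with the following property. For every randomized algorithm that makes at most $2^{\varepsilon n}$ oracle calls, there are a set $X$, an optimization oracle for it, and a budget $b$, for which the algorithm solves (1) with probability $o(1)$.*

**Proof:** Scale the mean to $1$, let $\sigma^2$ be the second moment, and put $r=\lfloor n/(200\sigma^2)\rfloor$. Let $X_0$ consist of the vectors with at most $r$ ones or at most $r$ zeros. Let $X=X_0\cup\{z\}$, where $z$ is uniform in $\{0,1\}^n$, and let $b=0.7n$. Write $a$ for the row of $A$.

With probability $1-o(1)$, both $|c|^2$ and $|a|^2$ are at most $2\sigma^2n$, both $c^Tz$ and $a^Tz$ lie in $[0.4n,0.6n]$, and $a^T\mathbf 1\ge0.9n$. By Cauchy–Schwarz, any set of at most $r$ entries of $c$ or $a$ then has sum at most $n/10$ in absolute value. So each point of $X_0$ is infeasible or has value at most $n/10$, and $z$ is the unique optimum.

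Let the oracle answer as a fixed oracle for $X_0$ would, unless $z$ is strictly better. Fix a query $w$. Let $I$ index the $r$ largest values $|w_i|$, and let $\theta$ be the least of these values. The set $X_0$ contains the indicator of $\{i\in I:w_i>0\}$ and the indicator of the complement of $\{i\in I:w_i<0\}$. Their average value is $\frac12(w^T\mathbf 1+\sum_{i\in I}|w_i|)$. Hence $z$ is returned only if

$$\sum_{i=1}^n(2z_i-1)w_i>\sum_{i\in I}|w_i|. \tag{8}$$

This is impossible if $\theta=0$. Otherwise we apply Hoeffding's inequality twice. Except with probability $e^{-r/8}$, at least $r/4$ of the terms indexed by $I$ are negative, so these terms sum to at most $\sum_{i\in I}|w_i|-r\theta/2$. Except with probability $e^{-r^2/(8n)}$, the remaining terms sum to at most $r\theta/2$. Thus (8) has probability $e^{-\Omega(n)}$.

Run the algorithm with the oracle for $X_0$. Its queries and its output are then independent of $z$. For small $\varepsilon$, with probability $1-o(1)$, no query satisfies (8) and the output is not $z$. In that event the run with the oracle for $X$ is identical. Averaging over $z$ gives a fixed $X$. □

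# 4 Applications

If all points of $X$ have the same number of ones, adding a constant to every entry of a row shifts its value equally on all of $X$. In that case Theorem 2 also holds for independent Gaussian entries whose mean and positive variance depend on the row, provided that these parameters are known. One standardizes the rows and adjusts $b$.

## 4.1 Matroidal Knapsack Problems

In the multi-constrained matroidal knapsack problem [CMV89, AgFe93], $X$ is the set of bases of a matroid on $n$ elements. The greedy algorithm is an optimization oracle. Adjacent bases differ by a single exchange [Sch03, Theorem 40.6], so $\ell=2$.

**Corollary 1** *Consider any matroid on $n$ elements, given by an independence oracle, with $n$ sufficiently large and $1\le d<n$ knapsack constraints. Suppose that the values and sizes are independent Gaussians, with a known mean and positive variance for each row. With probability at least $1-1/n$, the problem is solved exactly, for all capacities, with $\exp(O(d\log^{7/2}n))$ operations and independence tests.*

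The bound is quasi-polynomial even for polylogarithmically many constraints. On worst-case data, a single constraint already rules out a pseudopolynomial algorithm [DKS24]. The same conclusion, with $\sqrt{dn}$ in place of $d$, holds for the common bases of two matroids, using weighted matroid intersection as the oracle.

## 4.2 Constrained Optimum Subgraph Problems

The subgraph problems in [AgFe93] are posed on graphs of bounded tree-width. Theorem 2 needs only that the unconstrained problem be tractable.

**Corollary 2** *Consider any optimum subgraph problem with $n$ binary variables that can be solved in a polynomial number of operations for arbitrary real weights. Add $1\le d<n$ side constraints, and let all weights and sizes be independent standard Gaussians. For sufficiently large $n$, with probability at least $1-1/n$, the problem is solved exactly, for all budgets, in $\exp(O(\sqrt{dn}\log^{7/2}n))$ operations.*

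The bound is subexponential whenever $d=o(n/\log^7n)$. Examples include stable sets in bipartite graphs and closed vertex sets in digraphs. With one constraint, the latter is the partially ordered knapsack problem, which is strongly NP-hard in the worst case [JoNi83]. The graph may be chosen by an adversary, as long as this is done before the coefficients are drawn.
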